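# Newton Boosting Trees Can Stall: A Sharp Regularization Threshold for Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Modern tree boosting libraries choose splits and leaf values from a second-order model of the loss. Known rates for this Newton boosting step depend on an edge of the weak learners, whereas first-order boosting converges without one. We show that the two methods really differ in this respect, and determine how much regularization removes the difference. For cross entropy with clipped leaves and nonincreasing per-sample $\ell_2$-regularization $\lambda_k$, Newton boosting reaches the optimal loss on every distribution if and only if $\sum_k\sqrt{\lambda_k}/k=\infty$. Below this threshold, which includes vanilla Newton boosting, the failure can be almost total. For every learning rate and every $\varepsilon>0$, the loss can decrease monotonically and stay above $\log 2-\varepsilon$ forever, although a finite ensemble has loss $\varepsilon$. Consequently, the update used by XGBoost has no convergence rate that is uniform over datasets. Above the threshold we prove such a rate, together with Bayes consistency. For constant $\lambda$, the worst-case number of rounds is $\exp(\Theta(\lambda^{-1/2}))$.

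## 1 Introduction

Gradient Boosting Decision Trees (GBDTs) are a standard tool for tabular data. XGBoost [5] and LightGBM [9] train them by Newton boosting, which goes back to LogitBoost [7]: each new tree minimizes a quadratic model of the loss. In experiments, this often works better than fitting trees to the gradient [15].

The theory favours first-order boosting, which needs no assumption on the strength of the weak learners. For example, AdaBoost comes within $\varepsilon$ of any combination of $\ell_1$-norm $B$ in $13B^6\varepsilon^{-5}$ rounds, whatever the dataset [13]. Uniform bounds of this kind underlie consistency proofs for boosting [2, 19].

For Newton boosting, Zozoulenko, Falkowski, Cass and Gonon [20] recently obtained global rates in terms of a cosine angle or a weak gradient edge. Their Gradient Regularized Newton (GRN) scheme adds $\lambda_k$ to the Hessian of every sample, while the libraries add a constant once per leaf [20, Remark A.1]. They motivate regularization by overshooting, which can also be prevented by clipping or line search. This leaves a basic question open. Once overshooting is excluded, does Newton boosting converge without an edge assumption, and if not, how much regularization does it need?

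**Contributions:** We answer both questions for binary cross entropy.

- We prove that **vanilla Newton boosting can stall**, for every learning rate and tree depth, even with exactly optimal trees. The loss stays near its initial value, and the classification error stays at almost twice the Bayes error. Clipping, line search and early stopping do not help.
- We identify a **sharp threshold**: convergence on all distributions is equivalent to $\sum_k\sqrt{\lambda_k}/k=\infty$.
- Above the threshold we give a **rate with no edge assumption** and no dependence on the sample size. Its exponential dependence on $\lambda^{-1/2}$ is necessary. The same argument shows that GRN converges without a weak gradient edge.
- We deduce that **per-leaf regularization admits no such rate**.

### 1.1 Related Literature

**Newton Boosting:** Linear rates were proved in [16] with probability clamping and weak learnability, and in [14] with strong convexity and a minimal cosine angle. The $\mathcal O(1/k^2)$ rate of [20] was followed by a damped scheme whose rate depends on the average cosine angle [21]. These bounds give no convergence when the angles decay quickly. Examples in which Newton's method with line search fails [8, 11] use specially designed objectives.

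**Convergence without an Edge:** For first-order boosting, see [3, 4, 13, 19], and [2, 17] for consistency. We know of no earlier counterpart or counterexample for Newton boosting with trees.

**Greedy Approximation:** The closest result concerns the weak greedy algorithm in Hilbert space, which may select any direction whose correlation is at least $t_k$ times the best. It converges when $\sum t_k/k=\infty$ [18], and for monotone $t_k$ this is necessary [10]. From the counterexamples in that literature we borrow the idea of turning the residual slowly into new directions. There an adversary selects the direction. Here every tree is the unique optimizer, and the main work is to make the Hessian enforce the selection. Our upper bound adapts the norm-growth argument of [6, 13].

## 2 Newton Boosting with a Regularization Schedule

Let $(X,Y)\sim\nu$ with $Y\in\{0,1\}$, where $\nu$ may be an empirical measure. On $\mathcal H=\mathcal L^2(\nu_X)$ we minimize
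$$L(F)=\mathbb E\big[\log(1+e^{F(X)})-YF(X)\big].$$
Let $\mathcal F$ be the decision trees of depth at most $d\ge1$, and let $L_\star=\inf_{\operatorname{span}\mathcal F}L$. An ensemble has **size** at most $B$ if it is a finite sum $\sum_ju_j$ with $u_j\in\mathcal F$ and $\sum_j\|u_j\|\le B$.

With $\sigma$ the sigmoid, the gradient and Hessian at $F_k$ are $g_k=\sigma(F_k)-\mathbb P(Y=1\mid X)$ and $h_k=\sigma'(F_k)$. As in [20], the regularized quadratic model is
$$Q_k(f)=\langle g_k,f\rangle+\tfrac12\langle f,(h_k+\lambda_k)f\rangle .$$

> **Algorithm 1 (Newton boosting).**
> **Input:** learning rate $\eta\in(0,1]$, clipping level $R\in(0,\infty]$, schedule $\lambda_0\ge\lambda_1\ge\dots\ge0$.
> Set $F_0=0$. For $k=0,1,2,\dots$
> 1. $f_{k+1}\in\operatorname{argmin}\{Q_k(f):f\in\mathcal F,\ |f|\le R\}$,
> 2. $F_{k+1}=F_k+\eta f_{k+1}$.

Vanilla Newton boosting is the case $\lambda_k=0$. For a leaf $A$, write
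$$G_k(A)=\int_Ag_k,\qquad H_k(A)=\int_A(h_k+\lambda_k).$$
The optimal leaf value is $-G_k(A)/H_k(A)$, clipped to $[-R,R]$. Without clipping, the best tree maximizes the **score** $\sum_AG_k(A)^2/H_k(A)$.

**Theorem 2.1 (Sharp Threshold).** *Fix $d$, $\eta$ and $R$ with $\eta R\le1$. Then $L(F_k)\to L_\star$ for every distribution and every run of Algorithm 1 if and only if*
$$S:=\sum_{k\ge0}\frac{\sqrt{\lambda_k}}{k+1}=\infty .$$

Thus $\lambda_k\asymp(\log k)^{-2}$ is enough, and $\lambda_k\asymp(\log k)^{-2.01}$ is not. The two directions are Theorems 3.3 and 4.1.

## 3 Global Convergence without a Weak Learner Edge

In place of an edge we track the best correlation and the decrease in loss,
$$e_k=\sup_{0\ne f\in\mathcal F}\frac{|\langle g_k,f\rangle|}{\|f\|},\qquad D_k=L(F_k)-L(F_{k+1}).$$
The next lemma holds for any convex differentiable loss on a Hilbert space and any updates $F_{k+1}=F_k+\eta f_{k+1}$ with $f_{k+1}\in\mathcal F$. The proofs for this section are in Appendix A.

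**Lemma 3.1.** *Suppose that $D_k\ge c_1\eta e_k^2$ and $D_k\ge c_2\eta\lambda_k\|f_{k+1}\|^2$ for $k<K$, with $c_1,c_2>0$ and $\lambda_k>0$ nonincreasing. Let $F^\circ-F_0$ have size at most $B$, and put $\Delta_k=L(F_k)-L(F^\circ)$. If $\Delta_K>\varepsilon>0$, then*
$$\sum_{k<K}\frac{\sqrt{\lambda_k}}{k+1+t_0}<\frac{2\log(\Delta_0/\varepsilon)}{\sqrt{c_1c_2}},\qquad t_0=\frac{B^2}{2\eta\varepsilon}\sqrt{\frac{c_2\lambda_0}{c_1}} .$$

**Proposition 3.2.** *Let $\eta R\le1$ and $\chi=\min\{R,4/(1+4\lambda_0)\}$. Algorithm 1 satisfies both inequalities with $c_1=\chi/16$ and $c_2=1/4$. It suffices that $f_{k+1}$ has optimal leaf values and achieves half of the best possible decrease of $Q_k$.*

Since $\Delta_0\le\log2<1$, we obtain the following rate.

**Theorem 3.3 (Global Rate).** *Let $\eta R\le1$ and $0<\varepsilon<1$. For every distribution and every ensemble $F^\circ$ of size at most $B$, we have $L(F_K)\le L(F^\circ)+\varepsilon$ as soon as*
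$$\sum_{k<K}\frac{\sqrt{\lambda_k}}{k+1+t_0}\ge\frac{16}{\sqrt\chi}\log\frac1\varepsilon,\qquad t_0=\frac{B^2}{\eta\varepsilon}\sqrt{\frac{\lambda_0}{\chi}} .$$
*In particular, $S=\infty$ implies $L(F_k)\to L_\star$. For constant $\lambda>0$, any $K\ge(1+t_0)\,\varepsilon^{-16/\sqrt{\chi\lambda}}$ is enough.*

First-order boosting with least-squares trees has $\|f_{k+1}\|=e_k$ and $D_k\ge\frac78\eta e_k^2$. By Lemma 3.1 it converges on every distribution, including those of Section 4. The lemma also removes the edge assumption from the convergence statement for GRN [12, 20].

**Corollary 3.4 (GRN).** *Let $L$ be any convex loss on a Hilbert space with $2M$-Lipschitz Hessian, a minimizer, and a bounded initial sublevel set. Let $\mathcal F$ be closed under scalar multiplication. Suppose $f_{k+1}$ minimizes the quadratic model over $\mathcal F$ with $\lambda_k=C\sqrt{M\|g_k\|}$, $C\ge1$, and let $\eta\in(0,1]$. Then $L(F_k)$ converges to the infimum of $L$ on $F_0+\operatorname{span}\mathcal F$.*

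**Corollary 3.5 (Consistency).** *Let $X\in\mathbb R^p$, $d\ge p$, $\eta R\le1$ and $S=\infty$. Run Algorithm 1 for $K_N$ rounds on $N$ independent samples, where $K_N\to\infty$ and $K_N=o(\sqrt N)$. Then the expected test loss converges to the Bayes loss.*

## 4 Stalling below the Threshold

**Theorem 4.1 (Stalling).** *Let $d\ge1$, $\eta\in(0,1]$, $R\in(0,\infty]$, $\varepsilon\in(0,\frac12]$ and $S<\infty$. There is a distribution with countably many binary features such that:*

1. *The Bayes logit is bounded, $L_\star$ is the Bayes loss, and a finite ensemble $F^\circ$ has $L(F^\circ)\le\varepsilon$.*
2. *In every round of Algorithm 1, the function $f_{k+1}$ is unique, clipping is inactive, and the loss decreases.*
3. *For every $k$, we have $L(F_k)\ge\log2-\varepsilon$, and the classifier $\mathbf 1\{F_k>0\}$ has at least $2-\varepsilon$ times the Bayes error.*

*Moreover, there is $S_0>0$ such that for $S\le S_0$ the number of trees in $F^\circ$ and their leaf values are bounded by a constant. This constant and $S_0$ depend only on $\eta$, $R$ and $\varepsilon$.*

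The proof is in Appendix B. It keeps the logits of most points circulating around a cycle on which the loss is large and the mean gradient is zero. Points advance by random amounts, so the gradient becomes uncorrelated with all old features. A rotation made in steps of size $w$ uses up only $\mathcal O(w)$ of the loss.

The difficulty is that the leaves which drive one part of the rotation have large gradients during other parts, and would be selected at the wrong time. We therefore attach to each leaf a much heavier set with zero gradient, called a gate. While its logits are near zero, the gate inflates $H_k(A)$ and suppresses the score. Other trees open the gate by saturating its logits, and later close it. Per-sample regularization limits the effect of a gate to a factor of order $1/\lambda_k$, which forces $w\gtrsim\sqrt{\lambda_k}$. The number of rounds grows geometrically with the number of rotations, so the total cost of the rotations is of order $S$.

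**Corollary 4.2 (Constant Regularization).** *Fix $d$, $\eta$, $R$ with $\eta R\le1$, and a sufficiently large $B$. As $\lambda\to0$, the worst-case number of rounds that Algorithm 1 with $\lambda_k\equiv\lambda$ needs to come within $0.4$ of an ensemble of size $B$ is $\exp(\Theta(\lambda^{-1/2}))$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, apply Theorem 4.1 with $\varepsilon=0.1$ to the schedule that equals $\lambda$ for $k<K$ and vanishes afterwards. It has $S\le\sqrt\lambda(1+\log K)$, which is at most $S_0$ when $K\le\exp(S_0/\sqrt\lambda-1)$. ∎

**Remark 4.3 (Adaptive Steps).** The construction uses the learning rate only through Lemma B.3. There it may be replaced by any step $\eta(1+\mathcal O(\delta))$ that varies continuously with the mass being tuned. All leaf values and scores in the construction are small. For $\lambda_k=0$, the theorem therefore also covers exact line search, Armijo backtracking from $1$ with parameter below $\frac12$, and the damping rule of [21].

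## 5 Practical Considerations

XGBoost and LightGBM add a fixed penalty to the Hessian sum of each leaf. After division by the sample size, this penalty vanishes, so the failure of vanilla Newton boosting carries over to finite datasets.

**Corollary 5.1 (Per-leaf Regularization).** *Consider Newton boosting with stumps from $F_0=0$, with any fixed learning rate $\eta\in(0,1]$, per-leaf penalty, minimum leaf Hessian and clipping level. For every $\varepsilon\in(0,\frac12]$ there is a fixed finite sum of stumps $F^\circ$ with the following property. For every $K$, there is a finite binary dataset on which $F^\circ$ has training loss at most $2\varepsilon$, while each of the first $K$ iterates has training loss at least $\log2-2\varepsilon$.*

*Proof.* Apply Theorem 4.1 with $d=1$ and $\lambda_k=0$. Keep only the features used by $F^\circ$ and by the first $K$ rounds. These rounds are unchanged, and the distribution now has finite support. Every selected split strictly beats the other splits and the constant tree (Section B.4), and has positive leaf Hessians. Hence the first $K$ iterates are continuous in the distribution and the normalized penalty. A large independent sample has the stated property with probability tending to one. ∎

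The remedy is to add $\lambda_k$ to each sample Hessian, as proposed in [20], and to clip the leaves. Clipping prevents overshooting. The regularization prevents a heavy leaf from receiving a high score merely because its predictions are temporarily saturated.

## Conclusion, Limitations, and Future Work

Controlling the step length does not make Newton boosting globally convergent. The quadratic model itself must be regularized, and $\sum_k\sqrt{\lambda_k}/k$ measures how much regularization is needed.

The counterexample is a worst-case construction with very large constants. Its number of features grows with the number of stalled rounds, and whether stalling occurs in a fixed dimension is open. For $d\ge2$ it concerns exactly optimized trees rather than top-down splitting. Finally, we have not determined the best constant in the exponent of Corollary 4.2.

## A Convergence Proofs

*Proof of Lemma 3.1.* Define $B_0=B$ and $B_{k+1}=B_k+\sqrt{\eta D_k/(c_2\lambda_k)}$. The increment is at least $\eta\|f_{k+1}\|$, so convexity gives
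$$\Delta_k\le\langle g_k,F_k-F^\circ\rangle\le e_kB_k .$$
Hence $\sqrt{D_k}\ge\sqrt{c_1\eta}\,\Delta_k/B_k$, and therefore
$$D_k\ge\sqrt{c_1c_2\lambda_k}\,\Delta_k\frac{B_{k+1}-B_k}{B_k}\ge\sqrt{c_1c_2\lambda_k}\,\Delta_k\log\frac{B_{k+1}}{B_k}.$$
Since $\Delta_{k+1}=\Delta_k-D_k$, it follows that
$$\log\frac{\Delta_0}{\Delta_K}\ge\sqrt{c_1c_2}\sum_{k<K}\sqrt{\lambda_k}\log\frac{B_{k+1}}{B_k}.\tag{1}$$
The same bound on $\sqrt{D_k}$, with $\Delta_k>\varepsilon$, gives $B_{k+1}^2-B_k^2\ge2B_k(B_{k+1}-B_k)\ge B^2/t_0$. Thus $\log(B_k/B)\ge\frac12\log(1+k/t_0)$ for all $k\le K$. As $\lambda_k$ is nonincreasing, summation by parts bounds the sum in (1) from below by
$$\frac12\sum_{k<K}\sqrt{\lambda_k}\log\frac{k+1+t_0}{k+t_0}\ge\frac12\sum_{k<K}\frac{\sqrt{\lambda_k}}{k+1+t_0}.\qquad∎$$

*Proof of Proposition 3.2.* Write $f=f_{k+1}$. Optimality of the clipped leaf values gives $-\langle g_k,f\rangle\ge\langle f,(h_k+\lambda_k)f\rangle$. We have $\sigma'(u+v)\le e^{|v|}\sigma'(u)$ and $|\eta f|\le1$, so Taylor's formula yields
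$$D_k\ge-\eta\langle g_k,f\rangle-(e-2)\eta^2\langle f,h_kf\rangle\ge-\frac\eta4\langle g_k,f\rangle.\tag{2}$$
This gives $c_2=1/4$.

Let $u$ be the conditional expectation of $g_k$ on the leaves of any tree. The supremum of $\|u\|$ over trees is $e_k$. Since $|u|\le1$, the tree $-\chi u$ is feasible, and $Q_k(-\chi u)\le-\chi\|u\|^2/2$. Hence $-\langle g_k,f\rangle\ge-Q_k(f)\ge\chi e_k^2/4$, and (2) gives $c_1=\chi/16$. ∎

Theorem 3.3 follows. Rounds with $\lambda_k=0$ can be ignored, because the loss is nonincreasing by (2).

*Proof of Corollary 3.4.* Write $f=f_{k+1}$ and $K_k=\nabla^2L(F_k)+\lambda_kI$. Optimality and scalability give
$$-\langle g_k,f\rangle=\langle f,K_kf\rangle=\sup_{0\ne u\in\mathcal F}\frac{\langle g_k,u\rangle^2}{\langle u,K_ku\rangle}\ge\frac{e_k^2}{\|K_k\|}.$$
In particular $\lambda_k\|f\|\le\|g_k\|$, so $M\|f\|\le\lambda_k$. The Taylor remainder $M\eta^3\|f\|^3/3$ is then at most $\eta^2\lambda_k\|f\|^2/2$, and $D_k\ge\frac\eta2\langle f,K_kf\rangle$.

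The iterates stay in the initial sublevel set, so $\|K_k\|$ is bounded. Suppose $L(F_k)>L(F^\circ)+\varepsilon$ for all $k$ and some $F^\circ\in F_0+\operatorname{span}\mathcal F$. Convexity and boundedness keep $\|g_k\|$, and hence $\lambda_k$, above a positive constant. Lemma 3.1 with a constant schedule gives a contradiction. ∎

*Proof of Corollary 3.5.* Indicators of orthants are trees of depth $p$, and their span is dense in $\mathcal L^1(\nu_X)$. The loss is $1$-Lipschitz, so $L_\star$ is the Bayes loss. A fixed ensemble $F^\circ=\sum u_j$ has size at most $\sum\|u_j\|_\infty$ under every empirical measure. By Theorem 3.3, the training loss of $F_{K_N}$ exceeds that of $F^\circ$ by at most $o(1)$, uniformly over samples.

The function $F_{K_N}$ is a combination of indicators of boxes, with coefficients of $\ell_1$-norm at most $2^dK_N$. Boxes form a VC class. The Rademacher and contraction bounds of [1] therefore bound the expected difference between test and training loss by $\mathcal O(K_N/\sqrt N)$. ∎

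## B Construction of the Stalling Distribution

We first take $d=1$. We plan a sequence of sets $A_0,A_1,\dots$ and use their indicators as features. We then tune the sets so that Newton leaf values produce the planned steps. Last, we verify that round $k$ selects $A_k$.

### B.1 The cycle and the parameters

For a large integer $a$, put
$$\Pi=\Big\lceil\frac{3a^2}{\log2-\varepsilon/2}\Big\rceil,\qquad\beta=\frac{4a}{\Pi},\qquad b=2\Pi,\qquad q=\frac\beta2+(1-\beta)\sigma(a),\qquad\alpha=1-q.$$
As $a\to\infty$, $\beta$ is of order $1/a$ and $\alpha\sim\beta/2$. The expected loss at logit $m$ of a label with success probability $q$ is
$$\psi(m)=\log(1+e^{-m})+\alpha m.$$

Let $V$ be the $\Pi$-periodic function that falls linearly from $a$ to $-a$ on $[0,2a]$, rises linearly to $a$ on $[2a,4a]$, and equals $a$ on $[4a,\Pi]$. Let $V_t$ be $V$ clipped to $[-t,t]$. For a power of two $w\le1$, the two **$w$-grids** are $w\mathbb Z$ and $w(\mathbb Z+\frac12)$, modulo $\Pi$.

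**Lemma B.1.** *Let $a$ be large, let $\varphi$ be uniform on a $w$-grid, and put $E(t)=\mathbb E\psi(V_t(\varphi))$. Then:*

1. *$\mathbb E\sigma(V(\varphi))=q$ and $\mathbb P(V(\varphi)<0)\ge\beta/2-w$.*
2. *The values of $E(a)$ on the two grids differ by $\mathcal O(w^2)$.*
3. *$E(a)\ge\log2-3\varepsilon/4$, and $E(t)\le\log2-\varepsilon t/(4a)$ for $0\le t\le a$.*

*Proof.* Grid averages are trapezoidal or midpoint rules, and $V$ has integer breakpoints. This gives item 2. It also gives item 1, since $\sigma-\frac12$ is odd and $V<0$ exactly on $(a,3a)$.

Write $\psi(m)=\log(1+e^{-|m|})+(1-\alpha)m_-+\alpha m_+$, and let $M(t)$ be the contribution of the last two terms to $E(t)$. Then $M$ is nondecreasing, $M(t)\le2\beta t$, and
$$M(a)=\beta a/4+\alpha(1-\beta)a\longrightarrow\log2-\varepsilon/2\qquad(a\to\infty).$$
Moreover,
$$M(t)\le E(t)\le M(t)+(1-\beta)\log(1+e^{-t})+\beta\log2 .$$
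For large $a$, the upper bound is at most $\log2-\min\{t,1\}/5$ when $t\le\sqrt a$, and at most $\log2-\varepsilon/4$ when $\sqrt a\le t\le a$. Item 3 follows. ∎

Fix $a$ so large that also
$$\min\psi\le\varepsilon/2,\qquad(1-2\alpha)\beta/2\ge(1-\varepsilon/2)\alpha.\tag{3}$$
Put $\theta_k=1+4\lambda_k$, $\bar\theta=\max\{5,\theta_0\}$, $\kappa=\eta^2/(8\bar\theta^3)$ and $\rho=1-\kappa$. From now on, constants $c>0$ and constants in $\mathcal O(\cdot)$ depend only on $\eta,R,\varepsilon,\bar\theta$. We choose $\delta>0$ sufficiently small in terms of these constants.

Rounds are grouped into **epochs** $n=0,1,\dots$. Let $k(n)=\max\{k_0,\lfloor\rho^{-n/2}\rfloor\}$. By Cauchy condensation, $\sum_n\sqrt{\lambda_{k(n)}}=\mathcal O(S)$, and this sum tends to zero as $k_0\to\infty$. Fix an even $k_0\ge2$ with $\sum_n\sqrt{\lambda_{k(n)}/\delta}\le\delta^3$.

With $w_{-1}=0$, let the step size $w_n$ be the smallest power of two that is at least
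$$\max\Big\{\sqrt{\lambda_{k(n)}/\delta},\ \ \delta^3/(n+1)^2,\ \ w_{n-1}/2\Big\}.$$
Then $w_{n+1}\in\{w_n,w_n/2\}$ and $\sum_nw_n\le12\delta^3\le\delta^2$. Define the score scale $\Lambda_n=\Lambda_0\rho^n$ and the mass scale $\mu_n=\Lambda_n/w_n^2$. Using $w_n\ge\delta^3/(n+1)^2$, choose $\Lambda_0>0$ so small that
$$k_0\mu_0+\sum_n\mu_nw_n^{-6}\le\delta^3,\qquad\mu_n\le\rho^{(n+1)/2}.\tag{4}$$
If $S$ is below a constant $S_0(\eta,R,\varepsilon)$, then $\bar\theta=5$ and $k_0=2$ work. In that case $\delta$ and $\Lambda_0$ do not depend on the schedule.

Within an epoch we write $w,\mu$ for $w_n,\mu_n$.

### B.2 The distribution and the planned steps

The sample space is $\Omega=[0,1]^{\mathbb N}\times\{\pm1\}$ with the uniform measure $|\cdot|$. We call $s$ the **side** of the point $(\omega,s)$. The first coordinate of $\omega$ assigns it to one of the disjoint regions below. The other coordinates supply all independent random variables that we draw. Labels follow
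$$\mathbb P(Y=1\mid\omega,s)=\sigma(s\,m_\star(\omega)).$$

| Region | Mass | $m_\star$ | Purpose |
|---|---|---|---|
| Bulk | $1-3\delta$ | $\sigma^{-1}(q)$ | Carries the excess loss |
| One fuel region per epoch | $w_n/\delta$ | $b$ | Drives the motion of the bulk |
| Matches | Given below | $b$ | Drive all other motion |
| Gates | $\mu_n/w_n^2$ each | $0$ | Suppress scores |
| Two token pools per epoch | $w_n$ each | $0$ | Fix the order of the rounds |
| Remainder | The rest | $0$ | Unused |

Round $k$ has direction $r_k=(-1)^k$. An even round and its successor form a **move**. The planned model is
$$\bar F_0=0,\qquad\bar F_{k+1}=\bar F_k+r_kw\,\mathbf 1_{A_k}.$$
The **position** of a point is $m=s\bar F_k$. Its planned gradient is $s(\sigma(m)-\sigma(m_\star))$, and it is **at rest** when $m=m_\star$. If both sides of $\omega$ have the same position, their gradients cancel.

Let $\bar G_t,\bar H_t$ denote $G_t,H_t$ evaluated at $\bar F_t$. The **force** of a subset $P\subset A_k$ at time $t$ is $-r_k\bar G_t(P)$.

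Each planned leaf is a disjoint union
$$A_k=P_k\cup W_k\cup T_k^{\rm in}\cup T_k^{\rm out}$$
of a payload, a gate (possibly empty), and two tokens.

**Tokens.** The set $T_k^{\rm out}$ has mass $4\mu\tau_k^{\rm out}$, where $\tau_k^{\rm out}\le2$ is chosen in Lemma B.3. It is cut from a pool by a new independent variable. Even and odd rounds use different pools. We set $T_k^{\rm in}=T_{k-1}^{\rm out}$, except that $T_k^{\rm in}=\emptyset$ in the first round of an epoch, and write $|T_k^{\rm in}|=4\mu\tau_k^{\rm in}$. Thus one round displaces a token and the next returns it. Distinct tokens overlap in mass $\mathcal O(\mu^2/w)=\mathcal O(\delta\mu)$.

**Plain moves.** A plain move has no gate. It reserves a new region of matches, still at position $0$. Round $k$ puts into $P_k$ a part of side $r_k$ of this region, with force $\mu w/\theta_k$ if $k<k_0$ and force $\mu w$ otherwise. The region is just large enough for the odd round, and has mass $\mathcal O(\mu w)$. The even round also uses its whole side when $k\ge k_0$. By telescoping, the parts left unused for $k<k_0$ have total mass $\mathcal O(\mu w)$.

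Each round may add to $P_k$ a **cargo** of mass at most $\delta\mu w$. Plain moves can therefore transport any set, piece by piece and one step $w$ at a time. A set with equal positions on both sides is transported symmetrically, one side of each piece in each round.

**Ticks.** A tick changes positions by $wv$, for a given function $v(\omega)\in\{-1,0,1\}$. Put
$$\Gamma=\int v\,\big(\sigma(m_\star)-\sigma(m)\big),\qquad J=\Big\lceil\frac{\Gamma}{2\mu w}\Big\rceil .$$
The tick reserves a new gate $W$ and has three stages.

1. Plain moves open the gate, by transporting it to position $1/w$.
2. A new independent variable splits $\Omega$ into $J$ equal pieces. Each piece receives one **gated move**, in which $W_k=W$ and $P_k$ is the part of the piece where $sv=r_k$.
3. Plain moves close the gate, by returning it to position $0$.

**Epochs.** Epoch $n$ begins with plain moves without cargo: $k_0/2$ of them if $n=0$, and one otherwise. Further plain moves then make two **repairs**.

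- If $n=0$, they advance the unused parts of the matches to position $w$. If $n\ge1$, they return the last token of epoch $n-1$ to rest.
- They transport the matches of the epoch's first move to rest.

The remainder of the epoch consists of ticks.

In epoch $0$, each bulk point draws a phase $\varphi$ uniform on the grid $w\mathbb Z$ and a delay $I$ uniform on $\{0,\dots,n_b-1\}$, where $n_b=a/w^2$. There are $n_b+a/w$ ticks. In tick $i>I$, the point takes one step towards $V(\varphi)$ unless it has arrived.

In epoch $n\ge1$, each bulk point draws $Z$ uniform on $\{1,\dots,\Pi/w\}$. There are $\Pi/w$ ticks. In tick $i\le Z$, the phase advances by $w$, and the position follows $V(\varphi)$.

Fuel region $n$ becomes active in epoch $n$, for $n=0$ only from tick $n_b+1$. Matches reserved in epoch $n$ become active in epoch $n+1$. Every active point with $m<b$ advances by $w$ in every tick. Since $b=2\Pi$, the fuel and matches of epoch $n$ are at rest by the end of epoch $n+2$.

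**Lemma B.2.** *Every payload satisfies $|P_k|=\mathcal O(\delta\mu)$ and has force $(1+\mathcal O(\delta))\mu w/\theta_k$ at time $k$. Epoch $n$ has at least $1/\mu_n$ rounds, and $\lambda_k\le\delta w^2$ for $k\ge k_0$.*

*Proof.* By convexity, the contribution of any region to $w\Gamma$ is at least the decrease of its planned loss over the tick.

Consider tick $i\le n_b$ of epoch $0$, and put $j=\min\{i,a/w\}$. Summing over the delays, the bulk loss falls by $(1-3\delta)(E(0)-E(jw))/n_b$. Lemma B.1 gives $\Gamma\ge cj/n_b$, while $|\{v\ne0\}|\le j/n_b$.

In the other ticks of epoch $0$, the moving part of the bulk has mass at most $w$. In epoch $n\ge1$, the advancing phases are uniform on a $w_{n-1}$-grid before and after the tick, so the bulk loss changes by $\mathcal O(w^2)$. In both cases the bulk contributes at least $-\mathcal O(w)$ to $\Gamma$. The newest fuel has $m\le\Pi$ and contributes at least $(\sigma(2\Pi)-\sigma(\Pi))w/\delta$. All other contributions are nonnegative, so $\Gamma\ge cw/\delta$.

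Thus every tick has $\Gamma\ge c(w/\delta)|\{v\ne0\}|$ and $\Gamma\ge cw^2$. By (4), $J\ge1/\delta$. A gated payload therefore has force $\Gamma/(2J)=(1+\mathcal O(\delta))\mu w$ and mass $|\{v\ne0\}|/(2J)=\mathcal O(\delta\mu)$.

A tick with active fuel has $J\ge1/\mu$. By (4), all rounds $k\ge k_0$ of epoch $n$ then have $k\ge k(n)$. For these rounds, $\lambda_k\le\delta w^2$ and $\theta_k=1+\mathcal O(\delta)$. The claims for plain moves now follow from their definition. ∎

An epoch has $\mathcal O(w^{-2})$ ticks, each with $\mathcal O(\delta^{-1}w^{-5})$ plain moves, and $\mathcal O(\delta^{-1}w^{-1})$ repair moves. By (4), all gates and matches together have mass $\mathcal O(\delta^2)$. Hence the regions fit into $\Omega$, and $|A_k|\le\delta$.

**Features.** Split each side of the fuel and matches of epoch $n$ into finitely many **cells** of mass at most $\delta\Lambda_n$. Split each side of the bulk into $\lceil1/(\delta\Lambda_0)\rceil$ equal cells by an independent variable, and assign these to epoch $0$. The features are the indicators of all cells and all sets $A_k$. The function $sm_\star$ is constant on each cell and zero outside the cells, so it is the Bayes logit.

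### B.3 Newton leaf values follow the plan

For now, let round $k$ use the stump $\{A_k,A_k^c\}$ with its unclipped Newton leaf values.

**Lemma B.3.** *The token masses can be chosen so that $F_k=\bar F_k+z_k$ for constants $z_k=\mathcal O(\mu w)$, and*
$$\tau_k^{\rm in}+\tau_k^{\rm out}=\frac{\eta(1+\theta_k\tau_k^{\rm in})}{\theta_k^2}+\mathcal O(\delta),\qquad4\kappa\le\tau_k^{\rm out}\le\frac{\eta}{\theta_k^2}+\mathcal O(\delta).\tag{5}$$

*Proof.* We argue by induction, using at first only $|z_k|\le\delta w$. The two sides have equal positions, except on displaced tokens, on unused matches, and within an unfinished move. An open gate has Hessian $\mathcal O(e^{-1/w}\mu/w^2)=\mathcal O(\delta\mu)$. Consequently,
$$\bar G_k(\Omega)=\mathcal O(\mu w),\qquad\bar G_t(W)=\mathcal O(\delta\mu w)\tag{6}$$
for every gate $W$ of the epoch and every time $t$. Regularization adds at most $\lambda_k\mu/w^2\le\delta\mu$ to the Hessian of a gate in use.

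The incoming token has planned logit $-r_kw$, and hence force $(1+\mathcal O(\delta))\mu w\tau_k^{\rm in}$. The outgoing token is at rest. With Lemma B.2, this gives
$$-r_kG_k(A_k)=\mu w\big(\theta_k^{-1}+\tau_k^{\rm in}+\mathcal O(\delta)\big),\qquad H_k(A_k)=\mu\big(\theta_k(\tau_k^{\rm in}+\tau_k^{\rm out})+\mathcal O(\delta)\big).\tag{7}$$
Most of the bulk lies in $A_k^c$ and has bounded logits, so $\int_{A_k^c}h_k\ge c$. The value on $A_k^c$ is therefore $\mathcal O(|z_k|+\mu w)=\mathcal O(\delta w)$.

We need $\eta$ times the difference of the two leaf values to equal $r_kw$. This difference is continuous in $\tau_k^{\rm out}$. By (7) and the intermediate value theorem, there is an exact solution within $\mathcal O(\delta)$ of
$$\frac\eta{\theta_k^2}-\Big(1-\frac\eta{\theta_k}\Big)\tau_k^{\rm in}.$$
The error constant is uniform for $\tau_k^{\rm in}\le2$. Since $\theta_k$ is nonincreasing, $0\le\tau_k^{\rm in}\le\eta/\theta_k^2+\mathcal O(\delta)$. The displayed value thus lies between $\eta^2/\theta_k^3-\mathcal O(\delta)$ and $\eta/\theta_k^2$, which proves (5).

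Finally, $z_{k+1}=z_k-\eta G_k(A_k^c)/H_k(A_k^c)$, and by (6),
$$G_k(A_k^c)=\mathcal O(\mu w)+(1+\mathcal O(\delta))\,z_k\int_{A_k^c}h_k .$$
Hence $|z_{k+1}|\le(1-c)|z_k|+\mathcal O(\mu w)$. Each epoch has at least $1/\delta$ rounds, and $\mu_nw_n\ge\frac12\mu_{n-1}w_{n-1}$. Therefore $z_{k+1}=\mathcal O(\mu w)$, which is below $\delta w$ by (4). ∎

### B.4 The planned stump is the unique optimizer

Fix a round $t$ in epoch $n$. For a feature $A$, let $U(A)$ be the score of its stump multiplied by $\eta\theta_t/\Lambda_n$, and put
$$\bar U(A)=\frac{\eta\theta_t}{\Lambda_n}\,\frac{\bar G_t(A)^2}{\bar H_t(A)} .$$
The offset $z_t$ changes $G_t(A)/\sqrt{H_t(A)}$ by a factor $1+\mathcal O(\delta)$ and an additive term $\mathcal O(\mu_nw_n)=\mathcal O(\delta\sqrt{\Lambda_n})$. By (6), the complementary leaf contributes $\mathcal O(\mu_n^2w_n^2+G_t(A)^2)$ to the score. Since $H_t(A)=\mathcal O(\delta)$, we obtain
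$$U(A)=(1+\mathcal O(\delta))\,\bar U(A)+\mathcal O(\delta).\tag{8}$$
The constant tree has normalized score $\mathcal O(\delta)$.

**The planned leaf.** Equations (5) and (7) give
$$U(A_t)=1+\theta_t\tau_t^{\rm in}+\mathcal O(\delta).\tag{9}$$

**Features of epochs $n'\le n-3$.** Outside the bulk, such a feature $A$ is at rest. Its bulk part is determined by $s$ and by variables drawn up to epoch $n'$. The uniform advance in epoch $n'+1$ makes all later phases independent of those variables.

On each side, the bulk has mean planned gradient zero between moves. Indeed, given $Z$ and the piece, its phase is uniform on a grid, and Lemma B.1 applies. Within a move the mean is $\mathcal O(\mu_nw_n)$. Thus $|\bar G_t(A)|=\mathcal O(\mu_nw_n|A|)$. All logits on $A$ are bounded, so $\bar H_t(A)\ge c|A|$ and $\bar U(A)=\mathcal O(\mu_n)$.

**Cells of epochs $n'\ge n-2$.** Their logits are bounded, so $\bar U(A)=\mathcal O(|A|/\Lambda_n)=\mathcal O(\delta)$.

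**Leaves $A_k$, $k\ne t$, of epochs $n'\ge n-2$.** Here $\mu,w$ refer to epoch $n'$. Suppose first that $A_k$ is gated and $t$ lies outside its tick. The gate is then closed, so $\bar H_t(A_k)\ge\theta_t\mu/(4w^2)$, while $\bar G_t(A_k)=\mathcal O(\delta\mu)$. Hence $\bar U(A_k)=\mathcal O(\delta^2)$.

In the remaining cases, the following statements hold at time $t$, up to errors $\mathcal O(\delta\mu w)$.

- The payload has force in $[0,\mu w/\theta_k]$. For a plain move, this holds because matches always have positions in $[0,b]$ and the cargo is light. For a gated move, each payload point stays within $w$ of its position at time $k$ throughout the tick.
- The gate has zero force, by (6).
- The incoming token has zero force, because its own displacement is present only at time $k$.
- The outgoing token has force in $[-\mu w\tau_k^{\rm out},0]$, and so in $[-\mu w/\theta_k,0]$ by (5).

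Thus $|\bar G_t(A_k)|\le(1+\mathcal O(\delta))\mu w/\theta_k$. The tokens alone give $\bar H_t(A_k)\ge(1-\mathcal O(\delta))\theta_t\mu(\tau_k^{\rm in}+\tau_k^{\rm out})$. By (5) and (8),
$$U(A_k)\le\frac{\rho^{\,n'-n}}{1+\theta_k\tau_k^{\rm in}}+\mathcal O(\delta).\tag{10}$$

If $k$ is not the first round of its epoch, then $\tau_k^{\rm in}\ge4\kappa$. The main term in (10) is at most $\rho^{-2}/(1+4\kappa)\le1/(1+\kappa)$. If $k$ is the first round of its epoch, there are three cases.

- For $n'>n$, the main term is at most $\rho$.
- For $n'<n$, the repairs have brought the payload to rest, so $U(A_k)=\mathcal O(\delta)$.
- For $n'=n$, the main term is $1$. But then $t$ is not a first round, and (9) gives $U(A_t)\ge1+4\kappa-\mathcal O(\delta)$.

In every case $U(A_t)$ exceeds the competing score by at least $\kappa/2-\mathcal O(\delta)>0$. The leaf values of the planned stump are $\mathcal O(w)<R$, and clipping cannot improve a competitor. By induction, Algorithm 1 selects $A_t$ in every round $t$.

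### B.5 Proof of Theorem 4.1

Finite sums over cells converge to the Bayes logit in $\mathcal L^1$, so $L_\star$ is the Bayes loss. Let $F^\circ$ equal $sm_\star$ on the bulk and zero elsewhere. It is a sum of $2\lceil1/(\delta\Lambda_0)\rceil$ stumps with values bounded by $a$. By (3), $L(F^\circ)\le\min\psi+3\delta\log2\le\varepsilon$. This proves item 1 and the final assertion.

All steps satisfy $|\eta f_{k+1}|\le1$, so the loss decreases by (2). Together with Section B.4, this proves item 2.

At the end of every epoch, the phase is uniform on a grid. Lemma B.1 gives $L(F_k)\ge\log2-3\varepsilon/4-\mathcal O(\delta)\ge\log2-\varepsilon$ at these times. By monotonicity, the bound holds at all times.

For the classification error, consider a time between moves, and condition on the piece and on $I$ or $Z$. If these bulk points have not yet started, both sides receive the same prediction, so half disagree with the Bayes classifier. Otherwise a fraction at least $\beta/2-2w$ has $m\le-w$, and these points disagree because $|z_k|<w$. An unfinished move affects mass $\mathcal O(\delta)$. The excess error is therefore always at least $(1-2\alpha)\beta/2-\mathcal O(\delta)$. The Bayes error is $\alpha+\mathcal O(\delta)$, so (3) completes item 3.

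For $d\ge2$, replace each feature $\mathbf 1_A$ by $d$ random bits, uniform subject to having parity $\mathbf 1_A$, drawn independently for different features. Each original stump is now a tree of depth $d$. Conversely, a leaf of any such tree is independent of $(\omega,s)$ unless its path reads all $d$ bits of one feature. That feature must be the feature $A$ to which the root belongs.

Suppose inductively that $F_k$ is a function of $(\omega,s)$. For this tree, $Q_k$ is then unchanged when $g_k$ and $h_k$ are replaced by their conditional means given $\mathbf 1_A$. Pointwise minimization shows that the tree does no better than the unclipped Newton stump on $A$, with equality only if they agree almost surely. Hence the iterates are the same as for $d=1$. ∎
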